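\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp arithmetic conditions for observability of the heat equation in infinitely many variables}
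\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1\le a_j\to\infty$. We ask whether the heat equation $\partial_t u=\sum_{j\ge1}a_j\partial_j^2u$ on the infinite-dimensional torus satisfies a final state observability estimate from every set of positive measure. Put
\[
 N(s)=\#\{j: a_j\le s\},\qquad I_\gamma=\int_1^\infty \frac{\ln^\gamma(2+N(s))}{s^2}\dd s .
\]
If $I_2<\infty$, the estimate holds in every time and in all $L_r(L_p)$-norms. If $I_1=\infty$, it fails in every time for certain compact sets of measure arbitrarily close to one. Both exponents are optimal, and between them the answer depends on the arithmetic of the coefficients. We find the exact condition for two classes. For regularly growing coefficients, such as $a_j=\ln^\alpha(j+2)$, it is $I_2<\infty$. If the coefficients are powers of $2^{1/D}$, $D\in\N$, with eventually nondecreasing multiplicities, it is $I_{2-1/D}<\infty$. The positive results rest on a version of the Lebeau--Robbiano method in which the uncertainty relation and the dissipation are used in measure instead of in norm. By duality, the same conditions govern null-controllability.
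\end{abstract}

\section{Introduction}

Let $\T=\R/2\pi\Z$, and let $\T^\infty=\T^{\N}$ carry its Haar probability measure $|\cdot|$. Given coefficients $1\le a_j\to\infty$, a measurable set $E\subset\T^\infty$ and $T>0$, we study the system
\begin{equation}\label{eq:system}
 \dot u(t)=\sum_{j=1}^\infty a_j\partial_j^2u(t),\quad y(t)=\one_Eu(t),\quad t\in(0,T],\qquad u(0)=f .
\end{equation}
It describes infinitely many independent Brownian particles on a circle. It satisfies a \emph{final state observability estimate in $L_r((0,T);L_p(E))$}, where $p,r\in[1,\infty]$, if $\|u(T)\|_{L_p}\le \Cobs\|y\|_{L_r((0,T);L_p(E))}$ with a constant independent of $f\in L_p(\T^\infty)$. Our question is for which coefficients this holds whenever $|E|>0$.

In finitely many variables the coefficients play no role in this question. On compact manifolds and on sufficiently regular bounded domains, the heat equation is observable from open sets \cite{LR95} and from all sets of positive measure \cite{AE13,AEWZ14,BM23}. This was recently extended to bounded space-time potentials \cite{WZ26}. On $\R^d$ the observable sets are the thick sets \cite{EV18,WWZZ19}. Gallaun, Seifert and Tautenhahn \cite{GST20} proved the latter for homogeneous strongly elliptic operators in $L_p(\R^d)$, $1<p<\infty$; see also \cite{BGST20}. The constants in \cite{NTTV20,GST20} are explicit in the time and in the geometry, but they diverge with $d$. These results therefore leave open what happens in infinitely many variables.

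The semigroup behind \eqref{eq:system} is a basic model of infinite-dimensional analysis \cite{Ber76,BSC00}. Its properties are usually read off from the growth of the counting function $N(s)=\#\{j:a_j\le s\}$. For instance, it has a continuous kernel for all positive times exactly when $\ln N(s)=o(s)$. A nonempty open subset of $\T^\infty$ contains a cylinder, so observability from it in $L_2$ follows from the finite-dimensional theory and the tensor product lemma of \cite{Mil05}. We know of no published result for general measurable sets.

We show that the answer is governed by the integrals
\[
 I_\gamma=\int_1^\infty \frac{\ln^\gamma(2+N(s))}{s^2}\dd s,\qquad 1\le\gamma\le2 .
\]
For observability from all sets of positive measure, $I_2<\infty$ is always sufficient and $I_1<\infty$ is always necessary. Between these conditions the order of growth of the coefficients does not decide. For regularly growing coefficients (Definition~\ref{def:classes}) the exact condition is $I_2<\infty$. For coefficients which are powers of $2^{1/D}$ with eventually nondecreasing multiplicities it is $I_{2-1/D}<\infty$. Thus $a_j=\ln^\alpha(j+2)$ gives observability from all sets of positive measure if and only if $\alpha>2$. After rounding the $a_j$ up to powers of $\sqrt2$ the condition becomes $\alpha>3/2$, and after rounding up to powers of $2$ it becomes $\alpha>1$.

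The usual route to observability combines an uncertainty relation for spectral subspaces with a dissipation estimate \cite{LR95,Mil10,NTTV20,GST20}. Its hypotheses are insensitive to such rounding. In Section~\ref{sec:criterion} we therefore prove a criterion in which both ingredients are used only outside sets of small measure. In Section~\ref{sec:sharp} we verify it on $\T^\infty$ and construct the matching counterexamples. Section~\ref{sec:control} contains the consequences for null-controllability.

\section{A sufficient criterion for observability}\label{sec:criterion}

In this section $\Omega$ is any probability space, with measure $|\cdot|$. Let $A\ge0$ be self-adjoint in $L_2(\Omega)$, and assume that $S_t=\e^{-tA}$ is of trace class for all $t>0$. We write $\Pi_\lambda$ for the orthogonal projection onto the eigenspace of $\lambda$, and $X_\Lambda$ for the span of the eigenfunctions with eigenvalue at most $\Lambda$. For $f\in X_\Lambda$ we define the function
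\[
 f^*=\sum_\lambda|\Pi_\lambda f| .
\]

\begin{theorem}\label{thm:criterion}
Let $\rho\in(0,1/3]$. Assume that for every $\epsilon>0$ there is $C_\epsilon$ such that every eigenfunction $\phi$, with eigenvalue $\lambda$, satisfies
\begin{equation}\label{eq:eigen}
 |\{|\phi|\le1\}|\ge\tfrac12\quad\Longrightarrow\quad\|\phi\|_{L_\infty}\le C_\epsilon\e^{\epsilon\lambda}.
\end{equation}
Assume also that there are $K\ge1$, $i_*\in\N$ and a nonincreasing summable sequence $(h_i)_{i\ge i_*}$ with $h_i\ge2^{-i/2}$ such that, for all $i\ge i_*$, $f\in X_{2^i}$ and $y>0$,
\begin{equation}\label{eq:uncertainty}
 \Bigl|\Bigl\{\frac1{h_i}\int_{h_i}^{2h_i}|S_tf|\dd t\le1\Bigr\}\Bigr|\ge\rho
 \quad\Longrightarrow\quad
 \bigl|\{f^*>\exp(y2^ih_i)\}\bigr|\le\frac K{y^2}.
\end{equation}
Then for every $T>0$ there is $\Cobs$ such that, for all $f\in L_2(\Omega)$ and all measurable $E$ with $|E|\ge3\rho$,
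\begin{equation}\label{eq:obs}
 \|S_Tf\|_{L_\infty}\le \Cobs\int_0^T\!\!\int_E|S_tf(x)|\dd x\dd t .
\end{equation}
\end{theorem}

\begin{remark}
(a) Condition \eqref{eq:uncertainty} is an uncertainty relation in measure. It bounds the typical values of the eigencomponents of $f$, which may be much smaller than their norms. The passage from typical values to norms is made only once, through \eqref{eq:eigen}, instead of at every step of the iteration. This is the source of the improvement in Theorem~\ref{thm:positive}(b) below.

(b) The iteration over dyadic frequencies is that of Lebeau and Robbiano \cite{LR95}; see \cite{Mil10} for a direct version and \cite{GST20} for Banach spaces. An extension beyond power-like exponents appears in \cite{DM12}. No dissipation estimate has to be assumed here, since it holds pointwise for $f^*$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
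By density and homogeneity it suffices to bound $\|S_Tf\|_{L_\infty}$ when $f$ is a finite sum of eigenfunctions and the double integral in \eqref{eq:obs} is at most one. By Markov's inequality, $\int_0^T|S_tf|\dd t\le1/\rho$ on a set $E'\subset E$ with $|E'|\ge2\rho$. Put
\[
 \sigma=(128K/\rho)^{1/2}\ge8,\qquad y_0=(2K)^{1/2},\qquad M_i=2^ih_i,\qquad t_i=\sigma\sum_{l\ge i}h_l .
\]
Then $M_i\ge2^{i/2}$ and $M_{i+1}\le2M_i$. Choose $i_0\ge i_*$, independent of $f$ and $E$, such that
\[
 t_{i_0}+2(y_0+1)h_{i_0}\le T/4\qquad\text{and}\qquad 1/\rho+h_i\le h_i\e^{M_i}\quad(i\ge i_0).
\]
Let $P_i$ be the orthogonal projection onto $X_{2^i}$ and $f_i=P_iS_{t_i}f$. We prove by downward induction that
\begin{equation}\label{eq:induction}
 \bigl|\{f_i^*>\e^{(y+1)M_i}\}\bigr|\le K/y^2\qquad(y>0,\ i\ge i_0).
\end{equation}

We first claim that, outside a set of measure at most $\rho$,
\begin{equation}\label{eq:remainder}
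 |(1-P_i)S_tf|\le1\qquad\text{for all }t\ge t_i .
\end{equation}
For large $i$ the left-hand side vanishes, and this starts the induction. Otherwise let $l\ge i$ and $m=l-i+1$. Since $t_i-t_{l+1}\ge\sigma mh_l$, we have
\[
 |(P_{l+1}-P_l)S_tf|\le\e^{-\sigma mM_l}f_{l+1}^*\qquad(t\ge t_i).
\]
Apply \eqref{eq:induction} for the index $l+1$ with $y=\sigma m/4-1\ge\sigma m/8$. It gives $f_{l+1}^*\le\e^{\sigma mM_l/2}$ outside a set of measure at most $64K/(\sigma m)^2$. These measures add up to at most $\rho$, and $\sum_{m\ge1}\e^{-4m}\le1$. This proves \eqref{eq:remainder}.

Consequently, on a subset of $E'$ of measure at least $\rho$,
\[
 \int_{h_i}^{2h_i}|S_tf_i|\dd t\le1/\rho+h_i\le h_i\e^{M_i}.
\]
Now \eqref{eq:uncertainty}, applied to $\e^{-M_i}f_i$, gives \eqref{eq:induction} for the index $i$.

Finally, let $\lambda$ be an eigenvalue and let $i\ge i_0$ be minimal with $\lambda\le2^i$. Then $M_i\le M_{i_0}+2\lambda h_{i_0}$. By \eqref{eq:induction} we have $\e^{-\lambda t_i}|\Pi_\lambda f|\le\e^{(y_0+1)M_i}$ on a set of measure at least $1/2$. Hence \eqref{eq:eigen} with $\epsilon=T/4$ yields
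\[
 \|\Pi_\lambda f\|_{L_\infty}\le C_{T/4}\,\e^{(y_0+1)M_{i_0}}\e^{\lambda T/2}.
\]
Multiply by $\e^{-\lambda T}$ and sum over $\lambda$, using that $S_{T/2}$ is of trace class.
\end{proof}

\section{Sharp arithmetic conditions for observability on $\T^\infty$}\label{sec:sharp}

From now on $\Omega=\T^\infty$ and $1\le a_j\to\infty$. The characters $\e^{\ii k\cdot x}$, where $k$ runs through the finitely supported integer sequences, form an orthonormal basis of eigenfunctions of $A=-\sum_ja_j\partial_j^2$. The eigenvalues are $\lambda(k)=\sum_ja_jk_j^2$. The operator $S_t$ is convolution with a product of periodized Gaussians, so it is a contraction on every $L_p(\T^\infty)$. We use $N$ and $I_\gamma$ as in the introduction. For $p=\infty$, the norm of $y$ in $L_r((0,T);L_p(E))$ means the $L_r$-norm of $t\mapsto\|y(t)\|_{L_\infty(E)}$.

\begin{definition}\label{def:classes}
The sequence $(a_j)$ is \emph{regular} if $a_j=\varphi(\ln j)$ for all large $j$, where $\varphi$ is a positive $C^1$-function on a half-line and $y\varphi'(y)/\varphi(y)$ lies between two positive constants. For $D\in\N$, the sequence is \emph{$D$-geometric} if every $a_j$ belongs to $\{2^{k/D}:k\in\N_0\}$. Its \emph{multiplicities} are then the numbers $\#\{j:a_j=2^{k/D}\}$, $k\in\N_0$.
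\end{definition}

The following two theorems are the main results.

\begin{theorem}\label{thm:positive}
Assume one of the following:
\begin{enumerate}[(a),nosep]
\item $I_2<\infty$;
\item $(a_j)$ is $D$-geometric and $I_{2-1/D}<\infty$.
\end{enumerate}
Let $E\subset\T^\infty$ have positive measure and let $T>0$. Then \eqref{eq:obs} holds for all $f\in L_1(\T^\infty)$, with $\Cobs$ depending only on $(a_j)$, $|E|$ and $T$. In particular, the system \eqref{eq:system} satisfies a final state observability estimate in $L_r((0,T);L_p(E))$ for all $p,r\in[1,\infty]$.
\end{theorem}

\begin{theorem}\label{thm:negative}
Assume one of the following:
\begin{enumerate}[(a),nosep]
\item $I_1=\infty$;
\item $(a_j)$ is $D$-geometric with eventually nondecreasing multiplicities, and $I_{2-1/D}=\infty$;
\item $(a_j)$ is regular and $I_2=\infty$.
\end{enumerate}
Then for every $\epsilon>0$ there is a compact set $E$ with $|E|\ge1-\epsilon$ and the following property. For all $T,\eta>0$ there is a trigonometric polynomial $f$ with
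\begin{equation}\label{eq:invisible}
 \int_{\T^\infty}f\dd x=1\qquad\text{and}\qquad|S_tf(x)|\le\eta\quad\text{for all }(t,x)\in[0,T]\times E .
\end{equation}
In particular, for this $E$ the final state observability estimate fails for all $T>0$ and all $p,r\in[1,\infty]$.
\end{theorem}

Call $(a_j)$ \emph{observable} if \eqref{eq:obs} holds, with some constant, for every set of positive measure and every $T>0$. The next corollary says exactly what can be deduced from the size of the coefficients up to a factor of two.

\begin{corollary}\label{cor:comparable}
Given $(a_j)$, consider the sequences $(\tilde a_j)$ with $\tilde a_j\ge1$ and $a_j/2\le\tilde a_j\le2a_j$. At least one of them is observable if and only if $I_1<\infty$. All of them are observable if and only if $I_2<\infty$.
\end{corollary}

\begin{example}\label{ex:log}
Let $\alpha>0$ and $a_j=\ln^\alpha(j+2)$, and let $a_j^{(D)}$ be the smallest power of $2^{1/D}$ which is at least $a_j$. The first sequence is regular, and the second has eventually nondecreasing multiplicities. For both, $I_\gamma<\infty$ if and only if $\alpha>\gamma$. Therefore
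\[
 (a_j)\text{ is observable}\iff\alpha>2,\qquad\quad
 (a_j^{(D)})\text{ is observable}\iff\alpha>2-\frac1D .
\]
For $\alpha=2$, an arbitrarily small relative change of the coefficients thus produces observability. Also, $(a_j^{(1)})$ is then observable while the larger sequence $(2a_j)$ is not. So increasing every diffusion coefficient can destroy observability.
\end{example}

\begin{remark}
(a) For the two operators in Example~\ref{ex:log}, the space $X_\Lambda$ of either one is contained in the space $X_{2\Lambda}$ of the other. Theorem~\ref{thm:positive}(b) is therefore out of reach of criteria whose hypotheses survive this change, such as \cite[Theorem~2.1]{GST20} applied to spectral projections.

(b) We do not obtain a characterization for arbitrary sequences with $I_1<\infty=I_2$.
\end{remark}

We prepare the proof of Theorem~\ref{thm:positive}, and assume $I_1<\infty$ until it is complete. Then $\ln(2+N(s))=o(s)$, so $\sum_j\e^{-ta_j}<\infty$ and $S_t$ is of trace class for all $t>0$. The letter $C$ denotes constants depending at most on $(a_j)$, $D$ and $\rho$.

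The \emph{degree} of a trigonometric polynomial is the largest value of $|k|_1=\sum_j|k_j|$ among its frequencies. For $\Lambda\ge(2+N(1))^2$, let $s_\Lambda$ be the largest $s\in\{1,2,4,\dots\}$ with $s(1+N(s))\le\sqrt\Lambda$. We call the variable $x_j$ \emph{slow} if $a_j<s_\Lambda$, and \emph{fast} otherwise. If $\lambda(k)\le\Lambda$, each slow variable contributes at most $\sqrt\Lambda$ to $|k|_1$, and the fast variables together contribute at most $\Lambda/s_\Lambda$. Since $N(s_\Lambda)\sqrt\Lambda\le\Lambda/s_\Lambda$, the elements of $X_\Lambda$ have degree at most
\[
 n_\Lambda=2\Lambda/s_\Lambda\ge2\sqrt\Lambda .
\]
For $\gamma\in[1,2]$ put
\[
 L_l=\ln\bigl(2^{l+2}(1+N(2^{l+1}))\bigr),\qquad
 \omega_\gamma(\Lambda)=\sum_{l:\,2^l\ge s_\Lambda}2^{-l}L_l^{\gamma-1}.
\]
Since $I_1<\infty$, the function $\omega_\gamma$ is finite and decreases to zero. If $s_\Lambda\le2^l$, then $\ln\Lambda\le2L_l$. It follows that
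\begin{equation}\label{eq:omega}
 \omega_\gamma(\Lambda)\ge\frac1{s_\Lambda}\ge\frac1{\sqrt\Lambda},\qquad
 \omega_\gamma(\Lambda)\ge\frac{(\ln\Lambda)^{\gamma-1}}{2s_\Lambda},\qquad
 \sum_i\omega_\gamma(2^i)\le3\sum_{l\ge0}2^{-l}L_l^\gamma .
\end{equation}
The last series converges if $I_\gamma<\infty$.

For a trigonometric polynomial $g$ with values in a Hilbert space, let
\[
 \m(g)=\int_{\T^\infty}\ln\|g(x)\|\dd x
\]
be its logarithmic Mahler measure. The next lemma says that $\m(g)$ is the typical value of $\ln\|g\|$, whatever the number of variables. For algebraic polynomials, results of this kind are due to \cite{CW01,NSV03}. Restriction to random circles was used in a similar way in Gauss space in \cite{Kan11}.

\begin{lemma}\label{lem:concentration}
If $g\ne0$ has degree at most $n$, then $\bigl\|\ln\|g\|-\m(g)\bigr\|_{L_2}\le3n$. In particular, for every set $B$ of positive measure,
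\begin{equation}\label{eq:average}
 \Bigl|\frac1{|B|}\int_B\ln\|g\|\dd x-\m(g)\Bigr|\le\frac{3n}{|B|^{1/2}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ depend on $d$ variables, let $w=\ln\|g\|$, and let $v\in\{0,1\}^d$. For almost every $x$, the function $\vartheta\mapsto\|g(x+\vartheta v)\|^2$ is a nonzero trigonometric polynomial of degree at most $2n$. Its logarithm is a constant plus at most $4n$ terms of the form $\ln|\e^{\ii\vartheta}-z|$. The Fourier series of such a term shows that its variance on $\T$ is at most $\pi^2/12<1$. Hence $\vartheta\mapsto w(x+\vartheta v)$ has variance at most $4n^2$. The same is then true for the bounded truncation $w_R=\max\{w,-R\}$. Integration in $x$ gives
\[
 \sum_{k:\,k\cdot v\ne0}|\widehat{w_R}(k)|^2\le4n^2 .
\]
Each $k\ne0$ satisfies $k\cdot v\ne0$ for at least half of all $v$. So $w_R$ has variance at most $8n^2$. Since $w$ is finite almost everywhere, the claim follows as $R\to\infty$.
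\end{proof}

We need an averaged form of \cite[Lemma~1]{Kov01}.

\begin{lemma}\label{lem:disc}
Let $\phi\ne0$ be entire with $|\phi(z)|\le M$ for $|z|\le8$. Let $J\subset[1,2]$ be an interval of length $|J|>0$, and let $|z_0|\le1$. Then, with an absolute constant $C$,
\[
 \frac1{|J|}\int_J\ln\frac M{|\phi(z)|}\dd z\le C\ln\frac2{|J|}\cdot\ln\frac M{|\phi(z_0)|}.
\]
\end{lemma}

\begin{proof}
On the disc $|z|<8$, the function $\ln(M/|\phi|)$ is the sum of a nonnegative harmonic function and of the Green functions $\ln|(64-\bar\zeta z)/(8(z-\zeta))|$ of the zeros $\zeta$ of $\phi$. It suffices to treat each summand. Harnack's inequality in the disc $|z|<4$ covers the harmonic part and the zeros with $|\zeta|\ge4$. If $|\zeta|<4$, the Green function is at least $\ln(3/2)$ at $z_0$. On $J$ it is at most $\ln(9/|z-\operatorname{Re}\zeta|)$, whose average is at most $\ln(18\e/|J|)$.
\end{proof}

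Next we bound Fourier coefficients by the Mahler measure, in the spirit of \cite{Mah62}.

\begin{lemma}\label{lem:coefficients}
\textup{(a)} Let the scalar trigonometric polynomial $f$ have degree at most $n$ in a group of $d$ variables. Let $c$ be one of its Fourier coefficients with respect to this group, viewed as a function of the other variables. Then $\m(c)\le\m(f)+Cn\ln(2d)$.

\textup{(b)} For $f\in X_\Lambda$ we have $\ln\sum_k|\hat f(k)|\le\m(f)+C\Lambda\omega_2(\Lambda)$.
\end{lemma}

\begin{proof}
(a) By Fubini's theorem it suffices to prove $\ln\|f\|_{L_\infty}\le\m(f)+Cn\ln(2d)$ when there are no other variables. Normalize so that $\|f\|_{L_\infty}=|f(x_0)|=1$. For $y\in[0,2\pi]^d$, the function $\phi(z)=f(x_0+zy)$ has exponential type at most $2\pi n$ and is bounded by one on $\R$. So Lemma~\ref{lem:disc} applies with $M=\e^{16\pi n}$, $z_0=0$ and $J=[1,1+1/d]$. It shows that the average of $-\ln|\phi|$ over $J$ is at most $Cn\ln(2d)$. On the other hand, $-\ln|f|\ge0$. Hence, for each $z\in J$, the average of $-\ln|f(x_0+zy)|$ over $y$ is at least $-z^{-d}\m(f)\ge-\m(f)/\e$.

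(b) Let each slow variable form a group by itself, with degree at most $\sqrt\Lambda$. For $2^l\ge s_\Lambda$, the variables with $2^l\le a_j<2^{l+1}$ form a group of size at most $N(2^{l+1})$, with degree at most $2^{-l}\Lambda$. Applying (a) to one group after another gives $\ln|\hat f(k)|\le\m(f)+C\Lambda\omega_2(\Lambda)$. There are at most $(2d+1)^n$ vectors $k\in\Z^d$ with $|k|_1\le n$. So $f$ has at most $\exp(C\Lambda\omega_2(\Lambda))$ frequencies.
\end{proof}

For Theorem~\ref{thm:positive}(b) we also need a Bernstein inequality for typical values. It is based on the following special case of \cite[Theorem~8]{CW01}.

\begin{theorem}[Carbery--Wright]\label{thm:CW}
There is an absolute constant $C$ such that every real polynomial $P$ of degree at most $m\in\N$ in finitely many independent standard Gaussian variables satisfies, for all $\eta>0$,
\[
 (\EE|P|)^{1/m}\,\PP(|P|\le\eta)\le Cm\,\eta^{1/m}.
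\]
\end{theorem}

\begin{lemma}\label{lem:bernstein}
Let $g\ne0$ be a trigonometric polynomial with values in a Hilbert space, whose frequencies satisfy $\lambda(k)\le\Lambda$. Let $J_1,\dots,J_D\subset\N$ be disjoint, $A_\iota=-\sum_{j\in J_\iota}a_j\partial_j^2$, and $A^\beta=A_1^{\beta_1}\cdots A_D^{\beta_D}$. Then, for all $x$ in a set of measure at least $1/2$,
\[
 \ln\|A^\beta g(x)\|\le\m(g)+Cn_\Lambda+C|\beta|_1\ln\Lambda\qquad\text{for all }\beta\in\N_0^D\text{ with }|\beta|_1\le\Lambda .
\]
\end{lemma}

\begin{proof}
We may assume that $\m(g)=0$ and that the sets $J_\iota$ are finite. Let $G=(G_j)$ be independent standard Gaussian variables and $W=\sup_j|G_j|/\sqrt{a_j}$. For $y\ge1$ we have $\PP(W>y)\le2\e^{-y^2/4}\sum_j\e^{-a_j/4}$, so $\EE W\le C$. For $z\in\C^D$, let $Y(z)$ be the vector with entries $z_\iota\sqrt{a_j}\,G_j$ for $j\in J_\iota$, and with all other entries zero. If $|z|_\infty\le2/\Lambda$, every frequency $k$ of $g$ satisfies $|k\cdot Y(z)|\le2W$.

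The function $\zeta\mapsto\m(g(\cdot+\zeta))$ is plurisubharmonic and depends only on $\xi=\operatorname{Im}\zeta$. It is therefore convex in $\xi$ (it is the Ronkin function of $g$). It vanishes at $\xi=0$ and is bounded above by a constant plus $\max_k|k\cdot\xi|$. By convexity it is at most $\max_k|k\cdot\xi|$. Together with Lemma~\ref{lem:concentration} this gives
\[
 \int\ln_+\|g(x+Y(z))\|\dd x\le2W+3n_\Lambda\qquad(|z|_\infty\le2/\Lambda).
\]
Put $M(x,G)=\sup_{|z|_\infty\le1/\Lambda}\|g(x+Y(z))\|$. By Poisson's inequality in each variable, $\ln_+M(x,G)$ is at most $3^D$ times the mean of $\ln_+\|g(x+Y(z))\|$ over $|z_1|=\dots=|z_D|=2/\Lambda$. Hence $\EE\int\ln_+M\dd x\le C_1n_\Lambda$. Using Markov's inequality twice, we find a set of points $x$ of measure at least $1/2$ on which
\[
 \PP\bigl(M(x,G)\le\e^{4C_1n_\Lambda}\bigr)\ge\tfrac12 .
\]

Fix such an $x$. The case $\beta=0$ is now clear, so let $m=|\beta|_1\ge1$. Let $P_\beta$ be the Taylor coefficient of $z^{2\beta}$ in $g(x+Y(z))$. It is a polynomial of degree at most $2m$ in $G$, and $\|P_\beta\|\le\Lambda^{2m}M(x,G)$ by Cauchy's estimate. Theorem~\ref{thm:CW}, applied to $\|P_\beta\|^2$, gives
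\[
 \EE\|P_\beta\|^2\le(Cm\Lambda)^{4m}\e^{8C_1n_\Lambda}.
\]
Finally, $\EE\,g(x+Y(z))=\exp(-\frac12\sum_\iota z_\iota^2A_\iota)g(x)$, so that $A^\beta g(x)=(-2)^m\beta!\,\EE P_\beta$. Since $m\le\Lambda$, the claim follows.
\end{proof}

The arithmetic enters through the vector $\theta=(1,2^{1/D},\dots,2^{(D-1)/D})$. Both parts of the next lemma are known; for the second see \cite{BGW98}. We use the maximum metric on $\T^D$.

\begin{lemma}\label{lem:diophantine}
For $\nu\in\Z^D\setminus\{0\}$ we have $|\nu\cdot\theta|\ge(2D|\nu|_\infty)^{1-D}$. Moreover, there is $C$ such that for all $\delta\in(0,1]$ the set $\{\tau\theta:0\le\tau\le C\delta^{1-D}\}$ is $\delta$-dense in $\T^D$.
\end{lemma}

\begin{proof}
Since $X^D-2$ is irreducible over the rationals, $\nu\cdot\theta$ is a nonzero algebraic integer. Its images under the $D$ embeddings of $\mathbb Q(2^{1/D})$ have modulus at most $2D|\nu|_\infty$, and their product is a nonzero integer. This proves the first claim.

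Let $\psi\ge0$ be a smooth bump with mean one, supported in a given ball of radius $\delta$, with $|\hat\psi(\nu)|\le C(1+\delta|\nu|_\infty)^{-2D}$. Fix $0\le\chi\in C_c^\infty(0,1)$ with integral one. By the first claim, the numbers $\nu\cdot\theta$ with $|\nu|_\infty\le2^l/\delta$ have mutual distances at least $(4D2^l/\delta)^{1-D}$. Summing over dyadic shells, we get
\[
 \Bigl|\int_0^1\chi(t)\psi(Rt\theta)\dd t-1\Bigr|
 \le C\sum_{\nu\ne0}\frac{|\hat\psi(\nu)|}{(R\,\nu\cdot\theta)^2}
 \le\frac C{(R\delta^{D-1})^2}\sum_{l\ge0}2^{-2l}.
\]
This is less than one if $R\delta^{D-1}$ is large enough. The orbit then meets the ball before time $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
We verify the hypotheses of Theorem~\ref{thm:criterion} with $\rho=|E|/3$. The estimate \eqref{eq:obs} then extends to $L_1$ by density, and the last assertion follows from H\"older's inequality.

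Condition \eqref{eq:eigen} follows from \eqref{eq:average} and Lemma~\ref{lem:coefficients}(b), because $n_\Lambda\le2\Lambda\omega_2(\Lambda)$ and $\omega_2(\Lambda)\to0$.

For \eqref{eq:uncertainty}, let $\gamma=2$ in case (a) and $\gamma=2-1/D$ in case (b). Put $h_i=C_0\omega_\gamma(2^i)$, where $C_0=1$ in case (a), and $C_0\ge1$ is chosen below in case (b). By \eqref{eq:omega}, this sequence is nonincreasing, summable, and at least $2^{-i/2}$. Fix a large $i$ and write $\Lambda=2^i$, $h=h_i$, $s=s_\Lambda$, $n=n_\Lambda$. Note that $\ln(1+\Lambda)\le n\le2\Lambda h$. Let $0\ne f\in X_\Lambda$, and suppose that
\[
 \frac1h\int_h^{2h}|S_tf(x)|\dd t\le1\qquad\text{for all $x$ in a set $B$ with }|B|\ge\rho .
\]

\emph{Case (a).} For some $t\in[h,2h]$ the average of $|S_tf|$ over $B$ is at most one. Jensen's inequality and \eqref{eq:average} give $\m(S_tf)\le Cn$. By Lemma~\ref{lem:coefficients}(b), we have everywhere
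\[
 f^*\le\sum_k|\hat f(k)|\le\e^{2\Lambda h}\sum_k|\widehat{S_tf}(k)|\le\e^{C\Lambda h}.
\]
This implies \eqref{eq:uncertainty}.

\emph{Case (b).} Consider the $\ell_2$-valued trigonometric polynomial $F=(\Pi_\lambda f)_\lambda$. Every eigenvalue has the form $\nu\cdot\theta$ with $\nu\in\N_0^D$, so at most $(1+\Lambda)^D$ distinct ones lie in $[0,\Lambda]$. Thus $f^*\le\e^{Cn}\|F\|$. By Lemma~\ref{lem:concentration} and Chebyshev's inequality, \eqref{eq:uncertainty} will follow from
\begin{equation}\label{eq:goal}
 \m(F)\le C\Lambda h .
\end{equation}
Let $\delta=(\ln\Lambda)^{-1/D}$. By \eqref{eq:omega} we have $sh\ge C_0\delta^{1-D}/2$. If $C_0$ is large enough in terms of $D$, Lemma~\ref{lem:diophantine} provides a set $\mathcal T\subset[0,h]$ with at most $C\delta^{-D}$ elements such that $\{s\tau\theta:\tau\in\mathcal T\}$ is $\delta$-dense in $\T^D$. We compare $F$ with the $\ell_2$-valued polynomial
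\[
 g=(S_{\ii\tau}f)_{\tau\in\mathcal T}.
\]

\emph{Step 1: passing to imaginary times.} For $x\in B$, the entire function $\phi(z)=S_{hz}f(x)$ is bounded by $M=\e^{8\Lambda h}f^*(x)$ for $|z|\le8$. By Jensen's inequality, $\int_1^2\ln|\phi|\le0$. Lemma~\ref{lem:disc} therefore gives $\ln|\phi(\ii\tau/h)|\le(1-c)\ln M$ for $\tau\in\mathcal T$, with an absolute constant $c\in(0,1)$. Hence $\ln\|g\|\le(1-c)\ln\|F\|+C\Lambda h$ on $B$. Averaging over $B$ and using \eqref{eq:average} for $g$ and for $F$, we obtain
\begin{equation}\label{eq:step1}
 \m(g)\le(1-c)\,\m(F)+C\Lambda h .
\end{equation}

\emph{Step 2: removing the slow variables.} Write $x=(x',x'')$, with $x'$ slow and $x''$ fast. Regard $\tilde g(x'')=g(\cdot,x'')$ as an element of $L_2(\mathrm dx';\ell_2)$. Then $\|\tilde g\|^2$ is the zeroth Fourier coefficient of $\|g\|^2$ with respect to $x'$. Apply Lemma~\ref{lem:coefficients}(a) to one slow variable at a time. This gives
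\begin{equation}\label{eq:step2}
 \m(\tilde g)\le\m(g)+CN(s)\sqrt\Lambda\le\m(g)+Cn .
\end{equation}

Let $J_\iota$ be the set of fast indices $j$ for which $a_j/\theta_\iota$ is a power of two. These sets partition the fast indices, and $a_j\in s\theta_\iota\N$ for $j\in J_\iota$. So the operator $A_\iota$ of Lemma~\ref{lem:bernstein} multiplies $\e^{\ii k\cdot x}$ by $s\theta_\iota\nu_\iota(k)$, where $\nu(k)\in\N_0^D$. If $\lambda(k)\le\Lambda$, then $|\nu(k)|_1\le n$. For $\psi\in\T^D$ define
\[
 U(\psi,x'')=\sum_k\hat f(k)\,\e^{-\ii\nu(k)\cdot\psi}\,\e^{\ii k\cdot x}\in L_2(\mathrm dx').
\]
The functions $U(s\tau\theta,x'')$ and $S_{\ii\tau}f(\cdot,x'')$ differ by a unitary operator in $L_2(\mathrm dx')$ which does not depend on $x''$. Since $s\theta_\iota\ge1$, it follows that $\|\partial_\psi^\beta U(s\tau\theta,x'')\|\le\|A^\beta\tilde g(x'')\|$ for $\tau\in\mathcal T$. By Lemma~\ref{lem:bernstein} and \eqref{eq:step2}, there is a set $B''$ of measure at least $1/2$ such that
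\begin{equation}\label{eq:jets}
 \ln\|\partial_\psi^\beta U(s\tau\theta,x'')\|\le\m(g)+Cn+C|\beta|_1\ln\Lambda
\end{equation}
for all $x''\in B''$, $\tau\in\mathcal T$ and $|\beta|_1\le\Lambda$.

\emph{Step 3: filling the torus $\T^D$.} This step is modelled on the Schwarz lemmas for well-distributed sets in transcendence theory; cf.\ \cite{Wal79}. Fix $x''\in B''$ and let $V=\sup_\psi\|U(\psi,x'')\|$. Any $\psi$ is joined to some $s\tau\theta$, $\tau\in\mathcal T$, by a segment of length at most $\delta$. Parametrize this segment by $[0,1]$. Along the line containing it, $U$ has exponential type at most $n\delta$ and is bounded by $V$. By Bernstein's inequality, the Taylor remainder of order $m=\lceil2\e n\delta\rceil$ is at most $V(n\delta)^m/m!\le V/2$. For large $\Lambda$ we have $m\le\Lambda$, so \eqref{eq:jets} bounds the Taylor polynomial. Consequently,
\[
 \ln V\le\m(g)+Cn+Cn\delta\ln\Lambda\le\m(g)+C\Lambda h .
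\]
Here we used $\delta\ln\Lambda=\delta^{1-D}\le2sh$. This balance determines the exponent $2-1/D$.

The map $\nu\mapsto\nu\cdot\theta$ is injective on $\Z^D$. Parseval's identity in $x'$ and in $\psi$ therefore gives, with normalized measures,
\[
 \int\|F(x',x'')\|^2\dd x'=\int_{\T^D}\|U(\psi,x'')\|^2\dd\psi\le V^2 .
\]
By Markov's inequality, $\ln\|F\|\le\m(g)+C\Lambda h$ on a set of measure at least $1/4$. Then \eqref{eq:average} gives $\m(F)\le\m(g)+C\Lambda h$. Together with \eqref{eq:step1}, this proves \eqref{eq:goal}.
\end{proof}

We turn to Theorem~\ref{thm:negative} and drop the assumption $I_1<\infty$. The solution in \eqref{eq:invisible} will be a product of solutions in disjoint sets of variables. Each factor is very small on most of $\T^\infty$ during one time window. The length of this window depends on how many separated eigenvalues of a given size are available.

Fix $\kappa\in(0,1)$. A \emph{$(q,\mu)$-chain} consists of $q$ disjoint sets $J_1,\dots,J_q\subset\N$, each with at most $q/\kappa$ elements, such that the numbers $\lambda_i=\sum_{j\in J_i}a_j$ lie in $[\kappa\mu,\mu]$ and have mutual distances at least $\kappa\mu/q$. Chains are called disjoint if they share no index. We also fix an integer $b\ge(2\e/\kappa)^{20}$.

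\begin{lemma}\label{lem:block}
Let $n=b^q$, and let $n^4$ disjoint $(q,\mu)$-chains be given. Then there are a closed set $E_q$ with $|E_q|\ge1-2n^{-1/8}$ and a solution $v(t,x)$, $t\in\R$, of $\dot v=-Av$ with the following properties. Each $v(t,\cdot)$ is a trigonometric polynomial with mean one in the variables of the chains, and
\begin{align}
 \ln|v(t,x)|&\le-(q-4)n &&\text{for }x\in E_q,\ 0\le\mu t\le q/15,\label{eq:v1}\\
 \ln|v(t,x)|&\le4n &&\text{for }x\in E_q,\ t\ge0,\label{eq:v2}\\
 \ln|v(t,x)|&\le2/n &&\text{for }x\in\T^\infty,\ \kappa\mu t\ge4\ln n,\label{eq:v3}\\
 \ln|v(t,x)|&\le n(7\ln n+2\mu|t|) &&\text{for }x\in\T^\infty,\ t\le0.\label{eq:v4}
\end{align}
\end{lemma}

\begin{proof}
We begin with an approximation of the constant one by exponentials, of a kind familiar from M\"untz's theorem \cite{BE95}. For one chain put $c_i=\prod_{l\ne i}\lambda_l/(\lambda_l-\lambda_i)$. For $t\ge0$, the function $1-\sum_ic_i\e^{-2\lambda_it}$ is the distribution function of a sum of independent exponential variables with rates $2\lambda_i$. It therefore lies in $[0,1]$ and is at most $(2\mu t)^q/q!$. In particular it is at most $\e^{-q}$ for $\mu t\le q/15$. The separation of the $\lambda_i$ gives
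\[
 \sum_i|c_i|\le\sum_{i=1}^q\frac{(q/\kappa)^{q-1}}{(i-1)!\,(q-i)!}\le H:=(2\e/\kappa)^q\le n^{1/20}.
\]

Now let $l$ run through all $qn^4$ sets $J_l$ of all the chains. With any choice of complex square roots, put
\[
 Y_l(t,x)=n^{-2}\sqrt{2c_l}\;\e^{-\lambda_lt}\cos\Bigl(\sum_{j\in J_l}x_j\Bigr).
\]
We define $v$ as $2^nn!$ times the coefficient of $z^{2n}$ in
\[
 \Phi(z)=\e^{z^2/2}\prod_l(1+zY_l).
\]
The $Y_l$ are solutions with mean zero in disjoint sets of variables. Hence $v$ is a solution with mean one.

Let $Z_1=\sum_lY_l$ and $Z_2=\sum_lY_l^2$, and let $\bar Z_2(t)$ be the mean of $Z_2(t,\cdot)$. Then $1-\bar Z_2$ is the average of the $n^4$ distribution functions above. By orthogonality,
\begin{align*}
 \int\sup_{t\ge0}|Z_1|\dd x&\le\int_0^\infty\|\partial_tZ_1\|_{L_2}\dd t\le\frac{\sqrt H}{\kappa}\le n^{1/10},\\
 \int\sup_{t\ge0}|Z_2-\bar Z_2|\dd x&\le\int_0^\infty\|\partial_t(Z_2-\bar Z_2)\|_{L_2}\dd t\le\frac H{\kappa n^2}\le n^{-19/10}.
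\end{align*}
Let $E_q$ be the closed set on which $|Z_1|\le n^{1/4}$ and $|Z_2-\bar Z_2|\le1/n$ for all $t\ge0$. By Markov's inequality, $|E_q|\ge1-2n^{-1/8}$.

Let $x\in E_q$ and $t\ge0$. Put $\eta=\e^{-q}$ if $\mu t\le q/15$, and $\eta=1$ otherwise. Then $|1-Z_2|\le2\eta$. Moreover, $|Y_l|\le H/n^2$ and $\sum_l|Y_l|^2\le2H$. On the circle $|z|^2=n/\eta\le n^{21/20}$ we have $|zY_l|\le1/2$. Expanding the logarithm gives
\[
 \ln|\Phi(z)|\le|z||Z_1|+\tfrac12|z|^2|1-Z_2|+|z|^3\sum_l|Y_l|^3\le3n .
\]
Cauchy's estimate yields $|v|\le2^nn!\,(\eta/n)^n\e^{3n}\le\eta^n\e^{4n}$. This proves \eqref{eq:v1} and \eqref{eq:v2}.

For all $t$ and $x$ we have $\Sigma:=\sum_l|Y_l|\le n^3\max\{\e^{-\kappa\mu t},\e^{-\mu t}\}$. Expanding $\Phi$ gives
\[
 |v|\le\sum_{m=0}^n\frac{2^mn!}{(n-m)!}\frac{\Sigma^{2m}}{(2m)!}\le(1+2\Sigma^2)^n ,
\]
which implies \eqref{eq:v3} and \eqref{eq:v4}.
\end{proof}

\begin{lemma}\label{lem:cascade}
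Let $Q=2b^4$. Suppose that, for all large $q$, there are $Q^q$ disjoint $(q,\mu_q)$-chains, where $(\mu_q)$ is nondecreasing and $\sum_qq/\mu_q=\infty$. Then the conclusion of Theorem~\ref{thm:negative} holds.
\end{lemma}

\begin{proof}
For $q=q_*,q_*+1,\dots$ we select $b^{4q}$ of the $(q,\mu_q)$-chains, so that all selected chains are disjoint. This is possible for large $q_*$. Indeed, at most $q^3b^{4q}/\kappa$ indices have been used before stage $q$, and each of them rules out at most one of the $2^qb^{4q}$ chains. Let $v_q$ and $E_q$ be given by Lemma~\ref{lem:block}. The set $E=\bigcap_{q\ge q_*}E_q$ is compact, and $|E|\ge1-\epsilon$ if $q_*$ is large.

Let $T>0$ and $q_1>q_0\ge q_*$. Define times and a solution by
\[
 t_q=\sum_{l=q+1}^{q_1}\frac l{15\mu_l},\qquad u(t,x)=\prod_{m=q_0}^{q_1}v_m(t-t_m,x).
\]
The factors depend on disjoint sets of variables, so $u$ is a solution with mean one. Given $q_0$, choose $q_1$ so large that $t_{q_0-1}\ge T$. Then the intervals $[t_q,t_{q-1}]$, $q_0\le q\le q_1$, cover $[0,T]$. Let $t\in[t_q,t_{q-1}]$ and $x\in E$. We estimate the contributions of the factors to $\ln|u(t,x)|$.

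The factor $m=q$ contributes at most $-(q-4)b^q$ by \eqref{eq:v1}.

For $m<q$, the monotonicity of $(\mu_l)$ gives $0\le\mu_m(t_m-t)\le(q-m)q/15$. By \eqref{eq:v4}, these factors contribute at most
\[
 qb^q\sum_{l\ge1}b^{-l}(7\ln b+l)\le qb^q/4 .
\]

For $m>q$, monotonicity gives $\mu_m(t-t_m)\ge\sum_{l=q+1}^ml/15\ge(m-q)m/30$. Put $l_0=120\kappa^{-1}\ln b$. If $m-q\ge l_0$, then \eqref{eq:v3} applies, and these factors contribute at most one in total. By \eqref{eq:v2}, the remaining factors contribute at most $8b^{q+l_0}$.

Altogether, for large $q_0$,
\[
 \ln|u(t,x)|\le-b^q\bigl(3q/4-4-8b^{l_0}\bigr)+1\le-q_0 .
\]
So $f=u(0,\cdot)$ satisfies \eqref{eq:invisible} with $\eta=\e^{-q_0}$. Since $\|S_Tf\|_{L_p}\ge|\int f|=1$, no observability estimate can hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
We verify the hypothesis of Lemma~\ref{lem:cascade}. In each case $\kappa$ will be independent of $Q$, so the choice of parameters is not circular.

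We start with an observation on counting. Let $(m_l)$ be nonnegative integers with
\[
 N(2^l)\le C(l+1)\bigl(1+\max_{l'\le l}m_{l'}\bigr),
\]
and let $\sigma_q$ be the smallest $2^l$ with $m_l\ge(2Q)^q$. If $I_\gamma=\infty$, then $(m_l)$ is unbounded, so $\sigma_q$ is well defined and nondecreasing. Moreover, $\sigma_q\le2^l$ for all $q\ge1$ with $q\ln(2Q)\le\ln(2+N(2^l))-\ln(l+1)-C$. Therefore
\begin{equation}\label{eq:diverge}
 \sum_q\frac{q^{\gamma-1}}{\sigma_q}=\frac12\sum_l2^{-l}\sum_{q:\,\sigma_q\le2^l}q^{\gamma-1}=\infty .
\end{equation}

(a) Let $m_l=\#\{j:2^l\le a_j<2^{l+1}\}$. Take at most $2q^2$ indices with $a_j\in[\sigma_q,2\sigma_q)$, order them by increasing $a_j$, and split them into consecutive groups of sizes $q+1,\dots,2q$. The sums over these groups lie in $[q\sigma_q,4q\sigma_q]$ and increase in steps of at least $\sigma_q$. This is a $(q,\mu_q)$-chain with $\mu_q=4q\sigma_q$ and $\kappa=1/4$. For large $q$ there are enough indices for $Q^q$ disjoint chains. By \eqref{eq:diverge} with $\gamma=1$, we have $\sum_qq/\mu_q=\infty$.

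(b) Let $m_l$ be the smallest of the multiplicities of $2^l\theta_1,\dots,2^l\theta_D$. The observation applies because the multiplicities are eventually nondecreasing. Put $R=\lceil q^{1/D}\rceil$ and choose $q$ distinct vectors $\nu\in\{R+1,\dots,2R\}^D$. For each of them, form a set containing, for every $\iota$, exactly $\nu_\iota$ indices with $a_j=\sigma_q\theta_\iota$. The sums $\sigma_q\,\nu\cdot\theta$ lie in $[\mu_q/4,\mu_q]$, where $\mu_q=4DR\sigma_q$. By Lemma~\ref{lem:diophantine} and $R^D\le2^Dq$, their mutual distances are at least
\[
 \sigma_q(2DR)^{1-D}\ge\kappa\mu_q/q,\qquad\kappa=\tfrac12(4D)^{-D}.
\]
Each chain uses at most $2q^2$ indices of each kind, so there are $Q^q$ disjoint chains for large $q$. By \eqref{eq:diverge} with $\gamma=2-1/D$, we have $\sum_qq/\mu_q=\infty$.

(c) Let $c_1\le y\varphi'(y)/\varphi(y)\le c_2$ with $0<c_1\le1$. Put $y_q=q\ln(2Q)$ and $\mu_q=\varphi(3y_q)\le3^{c_2}\varphi(y_q)$. For large $q$, each of the intervals
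\[
 \bigl[y_q(1+2i/q),\ y_q(1+(2i+1)/q)\bigr],\qquad i=0,\dots,q-1,
\]
contains $\ln j$ for at least $Q^q$ indices $j$. Coefficients belonging to different intervals differ by at least $c_1\varphi(y_q)/(3q)$. Choosing one index from each interval gives a $(q,\mu_q)$-chain of singletons with $\kappa=c_13^{-c_2-1}$, and there are $Q^q$ disjoint such chains. Finally, $\ln N(s)=\varphi^{-1}(s)+O(1)$ for large $s$. By Fubini's theorem, $I_2=\infty$ means $\int^\infty y/\varphi(y)\dd y=\infty$. Hence $\sum_qq/\mu_q=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comparable}]
The finiteness of $I_\gamma$ is the same for all the sequences under consideration. If $I_1=\infty$, none of them is observable, by Theorem~\ref{thm:negative}(a). If $I_1<\infty$, round the coefficients up to powers of two and apply Theorem~\ref{thm:positive}(b) with $D=1$. If $I_2<\infty$, all of the sequences are observable, by Theorem~\ref{thm:positive}(a).

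Let $I_2=\infty$. Replace the $m_l$ coefficients in $[2^l,2^{l+1})$ by the numbers $2^l(1+k/m_l)$, $0\le k<m_l$. Take $\kappa=1/4$, let $\sigma_q=2^l$ be as in the preceding proof, and put $R=\lfloor m_l/q\rfloor$. For $0\le k<R$, the positions $k,k+R,\dots,k+(q-1)R$ give a $(q,2\sigma_q)$-chain of singletons. These chains are disjoint, and $R\ge Q^q$. By \eqref{eq:diverge} with $\gamma=2$ and Lemma~\ref{lem:cascade}, the new sequence is not observable.
\end{proof}

\section{Null-controllability and control costs}\label{sec:control}

Consider now the control system
\begin{equation}\label{eq:control}
 \dot w(t)=-Aw(t)+\one_Ev(t),\quad t\in(0,T],\qquad w(0)=w_0\in L_1(\T^\infty).
\end{equation}
For $v\in L_1((0,T)\times E)$, its mild solution has the final state
\[
 w(T)=S_Tw_0+\int_0^TS_{T-t}\one_Ev(t)\dd t .
\]
The standard duality argument turns the results of Section~\ref{sec:sharp} into the following statement.

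\begin{theorem}\label{thm:control}
\textup{(a)} Under either hypothesis of Theorem~\ref{thm:positive}, let $|E|>0$ and $T>0$. Then for every $w_0\in L_1(\T^\infty)$ there is a control with $w(T)=0$ and
\[
 \|v\|_{L_\infty((0,T)\times E)}\le\Cobs\|w_0\|_{L_1},
\]
where $\Cobs$ depends only on $(a_j)$, $|E|$ and $T$.

\textup{(b)} Under any hypothesis of Theorem~\ref{thm:negative}, let $E$ be the set constructed there. Then there are no $T>0$ and $v\in L_1((0,T)\times E)$ which steer $w_0=1$ to zero.
\end{theorem}

\begin{proof}
Since the semigroup is symmetric, $w(T)=0$ holds if and only if
\begin{equation}\label{eq:duality}
 \int_0^T\!\!\int_Ev(t)\,S_{T-t}f\dd x\dd t=-\int_{\T^\infty}w_0\,S_Tf\dd x
\end{equation}
for all trigonometric polynomials $f$.

(a) By \eqref{eq:obs}, the right-hand side of \eqref{eq:duality} is a well-defined linear functional of $(S_{T-\cdot}f)|_E\in L_1((0,T)\times E)$, with norm at most $\Cobs\|w_0\|_{L_1}$. A Hahn--Banach extension of it is represented by the required control.

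(b) For $w_0=1$ and $f$ as in \eqref{eq:invisible}, the identity \eqref{eq:duality} would give $1\le\eta\|v\|_{L_1}$ for every $\eta>0$.
\end{proof}

\begin{remark}
If $E$ and $w_0$ depend only on $x_1,\dots,x_d$, the control in (a) can be averaged over the other variables. Under either hypothesis of Theorem~\ref{thm:positive}, the control cost for $\partial_t-\sum_{j\le d}a_j\partial_j^2$ on $\T^d$ is therefore bounded in terms of $(a_j)$, $|E|$ and $T$, uniformly in $d$.
\end{remark}

\begin{thebibliography}{WWZZ19}

\bibitem[AE13]{AE13}
J.~Apraiz and L.~Escauriaza.
Null-control and measurable sets.
\emph{ESAIM Control Optim. Calc. Var.}, 19(1):239--254, 2013.

\bibitem[AEWZ14]{AEWZ14}
J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang.
Observability inequalities and measurable sets.
\emph{J. Eur. Math. Soc.}, 16(11):2433--2475, 2014.

\bibitem[BE95]{BE95}
P.~Borwein and T.~Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}.
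Springer, New York, 1995.

\bibitem[Ber76]{Ber76}
C.~Berg.
Potential theory on the infinite dimensional torus.
\emph{Invent. Math.}, 32(1):49--100, 1976.

\bibitem[BGST20]{BGST20}
C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Observability and null-controllability for parabolic equations in $L_p$-spaces.
arXiv:2005.14503, 2020.

\bibitem[BGW98]{BGW98}
J.~Bourgain, F.~Golse, and B.~Wennberg.
On the distribution of free path lengths for the periodic Lorentz gas.
\emph{Comm. Math. Phys.}, 190(3):491--508, 1998.

\bibitem[BM23]{BM23}
N.~Burq and I.~Moyano.
Propagation of smallness and control for heat equations.
\emph{J. Eur. Math. Soc.}, 25(4):1349--1377, 2023.

\bibitem[BSC00]{BSC00}
A.~Bendikov and L.~Saloff-Coste.
On- and off-diagonal heat kernel behaviors on certain infinite dimensional local Dirichlet spaces.
\emph{Amer. J. Math.}, 122(6):1205--1263, 2000.

\bibitem[CW01]{CW01}
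A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.
\emph{Math. Res. Lett.}, 8(3):233--248, 2001.

\bibitem[DM12]{DM12}
T.~Duyckaerts and L.~Miller.
Resolvent conditions for the control of parabolic equations.
\emph{J. Funct. Anal.}, 263(11):3641--3673, 2012.

\bibitem[EV18]{EV18}
M.~Egidi and I.~Veseli\'c.
Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost.
\emph{Arch. Math. (Basel)}, 111(1):85--99, 2018.

\bibitem[GST20]{GST20}
D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Sufficient criteria and sharp geometric conditions for observability in Banach spaces.
\emph{SIAM J. Control Optim.}, 58(4):2639--2657, 2020.

\bibitem[Kan11]{Kan11}
D.~M. Kane.
The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions.
\emph{Comput. Complexity}, 20(2):389--412, 2011.

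\bibitem[Kov01]{Kov01}
O.~Kovrijkine.
Some results related to the Logvinenko--Sereda theorem.
\emph{Proc. Amer. Math. Soc.}, 129(10):3037--3047, 2001.

\bibitem[LR95]{LR95}
G.~Lebeau and L.~Robbiano.
Contr\^ole exact de l'\'equation de la chaleur.
\emph{Comm. Partial Differential Equations}, 20(1--2):335--356, 1995.

\bibitem[Mah62]{Mah62}
K.~Mahler.
On some inequalities for polynomials in several variables.
\emph{J. London Math. Soc.}, 37:341--344, 1962.

\bibitem[Mil05]{Mil05}
L.~Miller.
On the null-controllability of the heat equation in unbounded domains.
\emph{Bull. Sci. Math.}, 129(2):175--185, 2005.

\bibitem[Mil10]{Mil10}
L.~Miller.
A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups.
\emph{Discrete Contin. Dyn. Syst. Ser. B}, 14(4):1465--1485, 2010.

\bibitem[NSV03]{NSV03}
F.~Nazarov, M.~Sodin, and A.~Volberg.
The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions.
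\emph{St. Petersburg Math. J.}, 14(2):351--366, 2003.

\bibitem[NTTV20]{NTTV20}
I.~Naki\'c, M.~T\"aufer, M.~Tautenhahn, and I.~Veseli\'c.
Sharp estimates and homogenization of the control cost of the heat equation on large domains.
\emph{ESAIM Control Optim. Calc. Var.}, 26:Paper No.~54, 2020.

\bibitem[Wal79]{Wal79}
M.~Waldschmidt.
\emph{Nombres transcendants et groupes alg\'ebriques}.
Ast\'erisque 69--70. Soc. Math. France, Paris, 1979.

\bibitem[WWZZ19]{WWZZ19}
G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang.
Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$.
\emph{J. Math. Pures Appl.}, 126:144--194, 2019.

\bibitem[WZ26]{WZ26}
M.~Wang and C.~Zhang.
Observability from measurable sets for heat equations with bounded space-time potentials.
arXiv:2611.16811, 2026.

\end{thebibliography}

\end{document}
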